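\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\clom}{\overline{\Omega}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand\ball[2]{\overline{B(#1,#2)}}

\title{Optimal compliance near the covering threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract:} We study how the least compliance obtainable with $n$ equal Dirichlet balls tends to zero when the balls become almost large enough to cover the domain. For convex domains of $\R^d$ we prove a sharp lower bound for the uncovered volume and, for a constant force, a lower bound for the compliance, both uniform in $n$. It follows that the function $\theta$ in the $\Gamma$-limit of Buttazzo, Santambrogio and Varchon first vanishes at the point $t_1$ given by the sphere covering density, and that $\theta(\alpha)\geq c(d)(t_1-\alpha)^{d+2}$ for $\alpha<t_1$ in every dimension. The order $d+2$ is exact if some thinnest covering of $\R^d$ is periodic, as happens for $d\leq 2$. Without any assumption we get an upper bound of order $(d+5)/2$.

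\bigskip

{\bf Math Subject Classification numbers:} 49Q10, 52C17, 49J45, 74P05.

\section{Introduction}\label{sec1}

In an optimal location problem many identical objects have to be distributed in a domain, and the asymptotic cost is governed by a cell problem which can rarely be solved beyond dimension two (see \cite{BJR}, \cite{FT}). In \cite{BSV} Buttazzo, Santambrogio and Varchon studied a problem of this type in which the cost comes from a PDE. One chooses $n$ balls of radius $\alpha n^{-1/d}$, imposes a Dirichlet condition on them, and minimizes the compliance. They proved that the rescaled costs $\Gamma$-converge as $n\to\infty$, and that the limit is determined by a single function $\theta(\alpha)$, the asymptotic cost of the unit cube under a unit force. Related problems have been studied since. In \cite{BS} the balls are replaced by connected networks. In \cite{BBV} the average torsion is maximized under an inradius constraint, and the honeycomb is proved optimal for small separated discs.

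The estimates of \cite{BSV} give the size of $\theta$ for small $\alpha$. At the other end they show that $\theta$ vanishes from some point $t_1\leq\sqrt d/2$ on, and that $\theta(\alpha)=(1-2\alpha)^3/12$ for $\alpha\leq 1/2$ if $d=1$. The question we ask is: \emph{how does $\theta$ reach zero in higher dimension?} In mechanical terms, if the supports are slightly too small to clamp the whole membrane, how much does it have to bend?

The point $t_1$ turns out to be given by the density of the thinnest covering of $\R^d$ by equal balls. This density is unknown for every $d\geq3$. Nevertheless we prove (see Section \ref{sec2}) that in every dimension
\begin{equation}\label{intro}
\theta(\alpha)\geq\frac{t_1^2}{2d(d+2)}\left(1-\frac{\alpha}{t_1}\right)^{d+2}\qquad\text{for }0<\alpha\leq t_1,
\end{equation}
and that the exponent is exact whenever there is a periodic thinnest covering. Behind \eqref{intro} there is a sharp geometric inequality. If $R$ is the least radius for which $n$ balls can cover a convex body, then $n$ balls of radius $r<R$ leave uncovered at least a fraction $(1-r/R)^d$ of its volume.

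The exponent $d+2$ is easy to guess. When the radii of a periodic covering by unit balls are decreased by $\ve$, a bounded number of holes of size $\ve$ opens around each ball, and each hole has compliance of order $\ve^{d+2}$. The difficulty is that another configuration might keep almost all of its holes closed. The classical way of turning an almost covering into a covering is due to Rogers \cite{Rog57}: one puts new balls in the deep holes and slightly enlarges all the radii. This shows only that there are at least $c\ve n$ holes of size $\ve$, and leads to the exponents $d+1$ for the volume and $d+3$ for $\theta$. In the plane one can do better by means of Fejes T\'oth's solution of the partial covering problem \cite{FT}. For $d\geq3$ we know of no earlier improvement.

We add no balls. We close the holes instead, by moving the centres with a contraction. This idea comes from Laczkovich's problem of mapping a set of positive measure onto a cube by a Lipschitz map. That problem was solved in the plane by Preiss (see \cite{Mat}, \cite{ACP}), and recently in every dimension by G\'asp\'ar \cite{Gas}, who uses proximal maps and also gives a quantitative statement. Our contraction is a discrete proximal map, and we claim no novelty for the existence of such maps. Since we need a version with no loss in the constants, we give a short self-contained construction. The contribution of this paper is the covering inequality together with its consequences for the compliance.

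One point is not settled. For $d\geq3$ the upper bound of order $d+2$ needs a hypothesis on thinnest coverings, weaker than periodicity, which we are not able to verify. Without it we place the order of vanishing between $(d+5)/2$ and $d+2$. All the lower bounds for the volume and for the compliance are unconditional.

\section{Locating balls which almost cover}\label{sec2}

Let $\Omega\subset\R^d$ be bounded and open, $\Sigma\subset\R^d$ compact and $f\in L^2(\Omega)$. The compliance is $\int_\Omega fu\,dx$, where $u\in H^1_0(\Omega\setminus\Sigma)$ solves $-\Delta u=f$ in $\Omega\setminus\Sigma$. Equivalently, it is
\begin{equation}\label{var}
F(\Sigma,f,\Omega)=\sup\left\{\int_\Omega\left(2f\phi-|\nabla\phi|^2\right)dx\;:\;\phi\in H^1_0(\Omega\setminus\Sigma)\right\}.
\end{equation}
Let $\A(\alpha,n)$ be the family of unions of $n$ closed balls of radius $\alpha n^{-1/d}$, and let $I^d=(0,1)^d$. Following \cite{BSV} we set
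$$\theta(\alpha)=\liminf_n\,n^{2/d}\inf_{\Sigma\in\A(\alpha,n)}F(\Sigma,1,I^d),\qquad t_1=\inf\{\alpha>0:\theta(\alpha)=0\}.$$
In \cite{BSV} the balls are required to meet the domain. This does not change the infimum, because $F$ does not increase when $\Sigma\cap\Omega$ grows. For the same reason $\theta$ is nonincreasing.

We denote by $\rho(\Omega)$ the inradius of $\Omega$, and by $R_n(\Omega)$ the least $R$ such that $n$ closed balls of radius $R$ can cover $\clom$. Let $Q_L=(-L/2,L/2)^d$, let $N(L)$ be the least number of closed unit balls covering $Q_L$, and let $\omega_d$ be the volume of the unit ball. The limit
$$\Theta_d=\lim_{L\to\infty}\omega_dN(L)L^{-d}$$
exists and is the \emph{covering density} of the ball (see \cite[Chapter 1]{Rog}). Since $R_n(I^d)\leq 1/L$ if and only if $N(L)\leq n$, we have
\begin{equation}\label{tau}
\lim_n\,n^{1/d}R_n(I^d)=\tau,\qquad\text{where }\tau:=(\Theta_d/\omega_d)^{1/d}.
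\end{equation}

A locally finite set $X\subset\R^d$ has \emph{density} $D$ if $\omega_d\,\sharp(X\cap Q_L)L^{-d}\to D$. It is a \emph{thinnest covering} if it has density $\Theta_d$ and the closed unit balls centred at its points cover $\R^d$. Its Voronoi cells are then convex polytopes. Some of our statements use the following separation hypothesis.
\begin{itemize}
\item[(S)] There are a thinnest covering of $\R^d$ and a number $\eta>0$ such that any two vertices of the same Voronoi cell are at distance at least $\eta$.
\end{itemize}
This holds if some thinnest covering has finitely many Voronoi cells up to congruence, and in particular if it is periodic, i.e. a finite union of translates of a lattice. Thus (S) is true for $d=1$ and, by Kershner's theorem \cite{Ker}, for $d=2$. For $d=3$ it would follow from the conjecture that the best lattice covering, found in \cite{Bam}, is a thinnest covering.

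Finally, we define
$$\kappa_d=\frac{2}{d(d+2)}\left(\frac{d}{d+1}\right)^{d+1}\geq\frac1{2d(d+2)}.$$
Our main result is the following.

\begin{teo}\label{main}
In every dimension $d\geq1$ we have $t_1=(\Theta_d/\omega_d)^{1/d}$ and
\begin{align}
\theta(\alpha)&\geq\kappa_d\,t_1^2\,(1-\alpha/t_1)^{d+2}&&\text{for }0<\alpha\leq t_1,\label{low}\\
\theta(\alpha)&\leq C(d)\,(1-\alpha/t_1)^{(d+5)/2}&&\text{for }t_1/2<\alpha\leq t_1.\label{up1}
\end{align}
If {\rm(S)} holds, and in particular if $d\leq2$, then also
\begin{equation}\label{up2}
\theta(\alpha)\leq C(d,\eta)\,(1-\alpha/t_1)^{d+2}\qquad\text{for }t_1/2<\alpha\leq t_1.
\end{equation}
\end{teo}

For instance, in the plane $t_1=(4/27)^{1/4}$ and $\theta$ vanishes there exactly to fourth order. Estimate \eqref{low} is the limit of an inequality valid for every $n$.

\begin{teo}\label{finite}
Let $\Omega\subset\R^d$ be a nonempty bounded open convex set, and let $\Sigma$ be a union of $n$ closed balls of radius $r<R_n(\Omega)$. Then
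\begin{gather}
|\Omega\setminus\Sigma|\geq|\Omega|\left(1-\frac r{R_n(\Omega)}\right)^d,\label{vol}\\
F(\Sigma,1,\Omega)\geq\kappa_d\,|\Omega|\left(\frac1{\rho(\Omega)}+\frac1{R_n(\Omega)}\right)^{-2}\left(1-\frac r{R_n(\Omega)}\right)^{d+2}.\label{comp}
\end{gather}
\end{teo}

\begin{rem}
For every $d$, every $n$ and every value $\lambda\in(0,1)$ of the ratio $r/R_n(\Omega)$, inequality \eqref{vol} is sharp and \eqref{comp} is sharp up to a factor depending only on $d$. For $d=1$ it is enough to take disjoint intervals leaving $n+1$ equal gaps. For $d\geq2$ take the thin cone
$$\Omega_h=\{(x_1,x'):0<x_1<1,\ |x'|<hx_1\}$$
and $r=\lambda R_n(\Omega_h)$. As $h\to0$ we have $R_n(\Omega_h)\to1/(2n)$ and $\rho(\Omega_h)/h\to1$. With $n$ balls centred on the axis we can cover $\Omega_h\setminus s\Omega_h$, where $s=1-2n\sqrt{r^2-h^2}\to1-\lambda$. Then $|\Omega_h\setminus\Sigma|\leq s^d|\Omega_h|$. Comparison with a slab gives $u\leq s^2h^2/2$, so that $F(\Sigma,1,\Omega_h)\leq s^{d+2}h^2|\Omega_h|/2$.
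\end{rem}

\begin{rem}
In no dimension can the constant $\kappa_d$ in \eqref{comp} be improved by more than a factor $2$. Indeed, if $\Omega$ is the unit ball then $F(\Sigma,1,\Omega)\leq F(\emptyset,1,\Omega)=|\Omega|/(d(d+2))$, and we may let $r\to0$ and then $n\to\infty$.
\end{rem}

In the whole space \eqref{vol} takes a form which resembles the Brunn--Minkowski inequality.

\begin{cor}
Let $X\subset\R^d$ have density $D$, and let
$$V=\liminf_{L\to\infty}L^{-d}\Big|Q_L\setminus\bigcup_{x\in X}\ball x1\Big|$$
be the fraction of space left uncovered. Then $V^{1/d}+(D/\Theta_d)^{1/d}\geq1$.
\end{cor}
\begin{proof}
We may assume $D<\Theta_d$. Take $D<D'<\Theta_d$ and $n=\lceil D'L^d/\omega_d\rceil$. For large $L$ at most $n$ of the balls meet $Q_L$, and by \eqref{tau} we have $R_n(Q_L)\to(\Theta_d/D')^{1/d}>1$. Apply \eqref{vol}, then let $L\to\infty$ and $D'\to D$.
\end{proof}

Theorem \ref{finite} is proved in Section \ref{sec3} and Theorem \ref{main} in Section \ref{sec4}. In Section \ref{sec5} we draw the consequences for a nonconstant force.

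\section{The lower estimates}\label{sec3}

We use two classical results. Kirszbraun's theorem \cite{Kir} says that a $1$-Lipschitz map from a subset of $\R^d$ to $\R^d$ has a $1$-Lipschitz extension to $\R^d$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} concerns closed subsets of a simplex, one for each vertex. It says that they have a common point, provided every face (including the simplex itself) is covered by the sets corresponding to the vertices of that face.

We start with a statement on finite sets. It is close to the fact that a tropical hypersurface with $N$ prescribed monomials can be made to pass through any $N-1$ points (see \cite{RST}).

\begin{lem}\label{discrete}
Let $A,Y,Z\subset\R^d$ be finite sets with $\sharp Z<\sharp Y$. Then there is a map $p:A\to Y$ such that, for all $a,a'\in A$,
$$a+p(a)\notin Z\qquad\text{and}\qquad(a-a')\cdot(p(a)-p(a'))\geq0.$$
\end{lem}
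\begin{proof}
Consider the simplex $\Delta=\{w\in[0,1]^Y:\sum_yw_y=1\}$. Given $w\in\Delta$, call a pair $(a,y)\in A\times Y$ \emph{active} for $w$ if
$$w_y\,e^{a\cdot y}\geq w_{y'}\,e^{a\cdot y'}\qquad\text{for every }y'\in Y.$$
Every $a\in A$ belongs to some active pair, and $w_y>0$ whenever $(a,y)$ is active. If $(a,y)$ and $(a',y')$ are both active, we multiply the inequalities $w_ye^{a\cdot y}\geq w_{y'}e^{a\cdot y'}$ and $w_{y'}e^{a'\cdot y'}\geq w_ye^{a'\cdot y}$ and get
\begin{equation}\label{mono}
(a-a')\cdot(y-y')\geq0.
\end{equation}
For $y\in Y$ define
$$C_y=\{w\in\Delta:\text{there is }a\in A\text{ with }(a,y)\text{ active for }w\text{ and }a+y\in Z\}.$$
This set is closed and contained in $\{w_y>0\}$.

Suppose that the sets $C_y$ cover $\Delta$. A point of a face can belong to $C_y$ only if $y$ corresponds to a vertex of that face. Hence the Knaster--Kuratowski--Mazurkiewicz lemma applies and gives a point $w\in\bigcap_yC_y$. For each $y\in Y$ choose $a_y$ such that $(a_y,y)$ is active for this $w$ and $a_y+y\in Z$. By \eqref{mono},
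$$\big((a_y+y)-(a_{y'}+y')\big)\cdot(y-y')\geq|y-y'|^2,$$
so $y\mapsto a_y+y$ is an injection of $Y$ into $Z$. This contradicts $\sharp Z<\sharp Y$.

Therefore some $w\in\Delta$ lies in no $C_y$. For each $a$ choose $p(a)$ so that $(a,p(a))$ is active for this $w$. Then $a+p(a)\notin Z$, and \eqref{mono} gives the other property.
\end{proof}

The next proposition is the main step. It uses the observation, going back to Minty \cite{Min}, that the identity plus a monotone map has a $1$-Lipschitz inverse.

\begin{prop}\label{sum}
Let $E\subset\R^d$ be nonempty, bounded and open, and let $\Sigma=\bigcup_{i=1}^n\ball{x_i}r$ with $r<R_n(E)$. Then for every bounded measurable set $G\subset\R^d$
$$|(E+G)\setminus\Sigma|\geq|G|.$$
\end{prop}
\begin{proof}
The set $U=(E+G)\setminus\Sigma$ is bounded and open. Assume by contradiction that $|U|<|G|$, and fix $h>0$. For a measurable set $M$, the mean value of $\sharp(M\cap(z+h\Z^d))$ over $z\in[0,h)^d$ is $h^{-d}|M|$. So we can find $z,z'\in\R^d$ such that the sets
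$$Z=U\cap(z+h\Z^d),\qquad Y=G\cap(z'+h\Z^d)$$
satisfy $\sharp Z\leq h^{-d}|U|<h^{-d}|G|\leq\sharp Y$.

Apply Lemma \ref{discrete} with $A=A_h=E\cap(z-z'+h\Z^d)$, and put $T(a)=a+p(a)$. The point $T(a)$ lies in $E+G$ and in $z+h\Z^d$, but not in $Z$. Hence $T(a)\in\Sigma$. Moreover
$$|T(a)-T(a')|^2\geq|a-a'|^2+2(a-a')\cdot(p(a)-p(a'))\geq|a-a'|^2.$$
Thus $T$ is injective, and by Kirszbraun's theorem its inverse extends to a $1$-Lipschitz map $\Phi:\R^d\to\R^d$. If $T(a)\in\ball{x_i}r$, then $a=\Phi(T(a))\in\ball{\Phi(x_i)}r$. So $A_h$ is covered by $n$ balls of radius $r$, and
$$R_n(E)\leq r+\max_{x\in\overline E}\dist(x,A_h).$$
Since $E$ is open and $\overline E$ is compact, the last term tends to $0$ with $h$, whatever the translations $z,z'$ are. This gives $R_n(E)\leq r$, a contradiction.
\end{proof}

To pass from volume to compliance we use test functions depending on the distance from the boundary, as in \cite{Pol}. We have no control on the perimeter, so the test function is chosen to require only a lower bound on volumes.

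\begin{lem}\label{web}
Let $U\subset\R^d$ be bounded and open, $\delta(x)=\dist(x,\R^d\setminus U)$ and $v(t)=|\{\delta>t\}|$. Suppose that $v(t)\geq c(b-t)^d$ for $0\leq t<b$, where $b,c>0$. Then there is $\phi\in H^1_0(U)$ with
$$\int_U\left(2\phi-|\nabla\phi|^2\right)dx\geq\kappa_d\,c\,b^{d+2}.$$
\end{lem}
\begin{proof}
Since $|\nabla\delta|=1$ a.e. in $U$, the sets $\{\delta=t\}$ with $t>0$ are negligible. So $v$ is continuous and decreases from $|U|$ to $0$. Put $s=db/(d+1)$ and define a bounded continuous function $W$ on $[0,+\infty)$ by $W(0)=0$ and
$$m\,W(m)=\frac cd\min\left\{(m/c)^{1/d},\,s\right\}^{d+1}.$$
Let $\phi(x)=\int_0^{\delta(x)}W(v(t))\,dt$. This function is Lipschitz and vanishes outside $U$, so it belongs to $H^1_0(U)$.

The image under $\delta$ of the Lebesgue measure on $U$ is $-dv$. Using the continuity of $v$, and splitting the last integral at $m=cs^d$, we obtain
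$$\int_U|\nabla\phi|^2dx=\int_0^{|U|}W^2dm\leq\int_0^\infty W^2dm=\frac{cs^{d+2}}{d(d+2)}+\frac{cs^{d+2}}{d^2}.$$
On the other hand $m\mapsto mW(m)$ is nondecreasing, so by Fubini's theorem
\begin{align*}
\int_U\phi\,dx=\int_0^\infty v(t)W(v(t))\,dt&\geq\frac cd\int_0^b\min\{b-t,s\}^{d+1}dt\\
&=\frac{cs^{d+2}}{d(d+2)}+\frac{c(b-s)s^{d+1}}d.
\end{align*}
As $b-s=s/d$, the two right hand sides coincide. Their common value is $\frac{2(d+1)}{d^2(d+2)}cs^{d+2}=\kappa_dcb^{d+2}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Write $R=R_n(\Omega)$ and $\rho=\rho(\Omega)$, and translate so that $B(0,\rho)\subset\Omega$. Let $\delta$ and $v$ be as in Lemma \ref{web} for $U=\Omega\setminus\Sigma$, and set
$$\ell=\left(\frac1\rho+\frac1R\right)^{-1},\qquad b=\ell\left(1-\frac rR\right).$$
Fix $0\leq t<b$, so that $t<\rho$, and let $\Sigma_t$ be the union of the closed balls with the same centres and radius $r+t$. By convexity $(1-t/\rho)\Omega+\ball0t\subset\Omega$. Hence
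$$\{\delta>t\}\supset(1-t/\rho)\Omega\setminus\Sigma_t.$$
Take any $\sigma$ with
$$0<\sigma<1-\frac t\rho-\frac{r+t}R=\frac{b-t}\ell,$$
and put $E=(1-t/\rho-\sigma)\Omega$ and $G=\sigma\Omega$. Then $E+G=(1-t/\rho)\Omega$, again by convexity, and $R_n(E)=(1-t/\rho-\sigma)R>r+t$. Proposition \ref{sum}, applied to $\Sigma_t$, gives $v(t)\geq\sigma^d|\Omega|$. Letting $\sigma$ increase we get
$$v(t)\geq|\Omega|\,\ell^{-d}(b-t)^d\qquad\text{for }0\leq t<b.$$
For $t=0$ this is \eqref{vol}. Lemma \ref{web} with $c=|\Omega|\ell^{-d}$, together with \eqref{var}, gives \eqref{comp}.
\end{proof}

\section{The vanishing of the function $\theta$}\label{sec4}

The upper bounds are obtained by shrinking the balls of an optimal covering and estimating the energy in each Voronoi cell. In this section $C$ denotes constants depending only on $d$.

\begin{lem}\label{cell}
Let $P\subset\ball01$ be a convex polytope with $M$ vertices which contains the origin. Let $0<\ve\leq1/2$ and $P_\ve=P\setminus\ball0{1-\ve}$.
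\begin{enumerate}
\item We have $|P_\ve|\leq CM\ve^{(d+1)/2}$.
\item If the vertices have mutual distances at least $\eta$, then $|P_\ve|\leq C(d,\eta)\,\ve^d$.
\item If $\phi\in C^\infty(\R^d)$ vanishes on $\ball0{1-\ve}$, then
$$\int_P\left(2\phi-|\nabla\phi|^2\right)dx\leq4^{d-1}\ve^2|P_\ve|.$$
\end{enumerate}
\end{lem}
\begin{proof}
Write a point $x\in P_\ve$ as a convex combination $\sum_j\lambda_jz_j$ of the vertices. Then
\begin{equation}\label{variance}
\sum_j\lambda_j|z_j-x|^2=\frac12\sum_{j,k}\lambda_j\lambda_k|z_j-z_k|^2=\sum_j\lambda_j|z_j|^2-|x|^2\leq2\ve.
\end{equation}
So $x$ is within distance $\sqrt{2\ve}$ of a vertex. By the monotonicity of perimeter among convex sets, a ball of radius $\sqrt{2\ve}$ meets each sphere $\{|x|=s\}$ in a set of area at most $d\omega_d(2\ve)^{(d-1)/2}$. Integrating over $1-\ve<s\leq1$ we get the first assertion.

For the second, let $\lambda_1$ be the largest coefficient. From \eqref{variance} we get
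$$1-\lambda_1\leq1-\sum_j\lambda_j^2=\sum_{j\neq k}\lambda_j\lambda_k\leq4\ve/\eta^2,$$
and therefore $|x-z_1|\leq2(1-\lambda_1)\leq8\ve/\eta^2$. Hence $|P_\ve|\leq M\omega_d(8\ve/\eta^2)^d$. Moreover $M\leq(1+2/\eta)^d$, because the balls $B(z_j,\eta/2)$ are disjoint.

For the third, fix a unit vector $\xi$. The set of $s\geq0$ with $s\xi\in P$ is an interval $[0,b]$ with $b\leq1$. If $b>1-\ve$, an integration by parts gives
$$\int_0^b\phi(s\xi)s^{d-1}ds=\int_{1-\ve}^b\xi\cdot\nabla\phi(s\xi)\,\frac{b^d-s^d}d\,ds.$$
In the last integral $0\leq(b^d-s^d)/d\leq\ve\leq2^{d-1}\ve s^{d-1}$. Integrating over $\xi$ we find
$$2\int_P\phi\,dx\leq2^d\ve\int_{P_\ve}|\nabla\phi|\,dx\leq\int_P|\nabla\phi|^2dx+4^{d-1}\ve^2|P_\ve|.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We prove the three estimates with $\tau$ in place of $t_1$. The first two then show that $\theta>0$ on $(0,\tau)$ and $\theta(\tau)=0$, so that $t_1=\tau$.

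For \eqref{low}, let $\alpha<\tau$ and apply \eqref{comp} with $\Omega=I^d$ and $r=\alpha n^{-1/d}$. By \eqref{tau} we have $r/R_n(I^d)\to\alpha/\tau<1$ and $n^{1/d}(2+1/R_n(I^d))^{-1}\to\tau$. The estimate follows by letting $n\to\infty$.

For the upper bounds fix $\alpha\in(\tau/2,\tau]$ and $\ve$ with $1-\alpha/\tau<\ve\leq1/2$. Cover $\overline{Q_L}$ by $n=N(L)$ closed unit balls. After projecting on the cube we may assume that their centres $x_i$ lie in $\overline{Q_L}$, and they are distinct by minimality. Let $K=K(d)$ be such that $K$ closed unit balls can cover a closed ball of radius $3$. No closed ball of radius $2$ contains more than $K$ centres, since otherwise the corresponding balls could be replaced by fewer. The cells
$$P_i=\{x\in\overline{Q_L}:|x-x_i|\leq|x-x_j|\text{ for all }j\}$$
are convex polytopes which tile the cube, and $x_i\in P_i\subset\ball{x_i}1$. Every facet of $P_i$ lies in a facet of the cube or in the bisector of $x_i$ and some $x_j$ with $|x_i-x_j|\leq2$. So $P_i$ has at most $K+2d$ facets and at most $\binom{K+2d}d$ vertices.

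Let $\Sigma_L=\bigcup_i\ball{x_i}{1-\ve}$. In \eqref{var} it is enough to take $\phi\in C_c^\infty(Q_L\setminus\Sigma_L)$. Using the first and third parts of Lemma \ref{cell} in each cell, we obtain
$$F(\Sigma_L,1,Q_L)\leq Cn\,\ve^{(d+5)/2}.$$
Now rescale $Q_L$ to the unit cube. The compliance is multiplied by $L^{-d-2}$ and the radius becomes $(1-\ve)/L$. Since $n^{1/d}/L\to\tau$ and $(1-\ve)\tau<\alpha$, this radius is smaller than $\alpha n^{-1/d}$ for large $L$. Hence
$$\theta(\alpha)\leq\lim_{L\to\infty}C\,n^{1+2/d}L^{-d-2}\,\ve^{(d+5)/2}=C\,\tau^{d+2}\ve^{(d+5)/2}.$$
Letting $\ve$ decrease to $1-\alpha/\tau$ we get \eqref{up1}.

Finally, let $X$ be a covering as in (S). We now take as centres the $n$ points of $X\cap Q_{L+2}$, and as cells their Voronoi cells in $\R^d$. These cells have disjoint interiors and cover $Q_L$, and again $n^{1/d}/L\to\tau$. We extend the test functions by zero outside $Q_L$. The second and third parts of Lemma \ref{cell} give $F(\Sigma_L,1,Q_L)\leq C(d,\eta)\,n\,\ve^{d+2}$, and the same rescaling proves \eqref{up2}.
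\end{proof}

\section{The optimal density near the threshold}\label{sec5}

Let $\Omega$ be bounded and open and let $f\in L^2(\Omega)$ be nonnegative. It is proved in \cite[Theorem 2.2 and Section 4]{BSV} that $n^{2/d}F(\Sigma,f,\Omega)$, seen as a function of the empirical measure of the centres of $\Sigma\in\A(\alpha,n)$, $\Gamma$-converges in the weak* topology to
$$\fcal_\alpha(\mu)=\int_\Omega f^2g_\alpha(\mu_a)\,dx,\qquad g_\alpha(s)=s^{-2/d}\theta(\alpha s^{1/d}),\quad g_\alpha(0)=+\infty,$$
and that $g_\alpha$ is convex. Here $\mu$ is a probability measure on $\clom$ and $\mu_a$ is the density of its absolutely continuous part.

By Theorem \ref{main}, the density of centres needed to cover a region is $(t_1/\alpha)^d$. We introduce the total and the local deficit
$$\beta=|\Omega|-(\alpha/t_1)^d,\qquad h_\mu=1-(\alpha/t_1)^d\mu_a.$$
The next result says how an optimal configuration distributes the deficit. No region receives the full covering density, however large the force is there. Under (S), the deficit is comparable to a multiple of $f^{-2/(d+1)}$.

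\begin{teo}
Assume $\beta>0$ and $f\geq f_0$ for a constant $f_0>0$, and set $J=\int_\Omega f^{-2/(d+1)}dx$. Then every minimizer $\mu$ of $\fcal_\alpha$ satisfies $h_\mu>0$ a.e. in $\Omega$, and
\begin{equation}\label{minlow}
\min\fcal_\alpha\geq\frac{\kappa_d}{d^{\,d+2}}\,\frac{\alpha^2\beta^{d+2}}{J^{d+1}}.
\end{equation}
If moreover {\rm(S)} holds, there is $C=C(d,\eta)$ such that, when $\beta$ is small enough (depending on $\Omega$, $f$ and $\eta$), we have $\min\fcal_\alpha\leq C\alpha^2\beta^{d+2}J^{-d-1}$ and every minimizer satisfies
\begin{equation}\label{profile}
\frac1C\,\frac\beta J\,f^{-2/(d+1)}\leq h_\mu\leq C\,\frac\beta J\,f^{-2/(d+1)}\qquad\text{a.e. in }\Omega.
\end{equation}
\end{teo}
\begin{proof}
Set $H(h)=g_{t_1}(1-h)$ for $h\leq1$. This function is convex, does not depend on $\alpha$ and vanishes for $h\leq0$. For every $\mu$ we have
$$\fcal_\alpha(\mu)=\frac{\alpha^2}{t_1^2}\int_\Omega f^2H(h_\mu)\,dx,\qquad\int_\Omega h_\mu\,dx\geq\beta.$$
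Since $h/d\leq1-(1-h)^{1/d}\leq h$ on $[0,1]$, Theorem \ref{main} gives $H(h)\geq\kappa_dt_1^2(h/d)^{d+2}$ on $[0,1]$. On $[0,1/2)$ it gives $H(h)\leq Ch^{(d+5)/2}$ and, under (S), $H(h)\leq Ch^{d+2}$. By H\"older's inequality
$$\beta^{d+2}\leq J^{d+1}\int_\Omega f^2\max\{h_\mu,0\}^{d+2}dx,$$
which proves \eqref{minlow}. Under (S) the opposite estimate follows by choosing $h_\mu=\beta J^{-1}f^{-2/(d+1)}$, which is smaller than $1/2$ for small $\beta$.

Now let $\mu$ be a minimizer. We recall the optimality condition of \cite[Theorem 2.3]{BSV} in this notation. The energy is finite, so $h_\mu<1$ a.e. The set $\{h_\mu>0\}$ has positive measure and $H$ is strictly increasing on $[0,1)$. Hence $\int_\Omega\mu_a\,dx=1$, since otherwise spreading the remaining mass uniformly would lower the energy. This means $\int_\Omega h_\mu\,dx=\beta$. Exchanging a small amount of mass between two subsets of $\Omega$ shows that
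$$\gamma:=\operatorname{ess\,sup}f^2H'_-(h_\mu)\leq\operatorname{ess\,inf}f^2H'_+(h_\mu),$$
where $H'_\pm$ are the one-sided derivatives. So $0<\gamma<+\infty$ and
\begin{equation}\label{mult}
H'_-(h_\mu)\leq\gamma/f^2\leq H'_+(h_\mu)\qquad\text{a.e. in }\Omega.
\end{equation}
The bound $H(h)\leq Ch^{(d+5)/2}$ implies $H'_+=0$ on $(-\infty,0]$, and therefore $h_\mu>0$ a.e.

Assume (S). By convexity $H'_-(h)\geq H(h)/h\geq c\,h^{d+1}$ on $(0,1)$, and $H'_+(h)\leq H(2h)/h\leq Ch^{d+1}$ on $(0,1/4)$. With $k=(\gamma/f^2)^{1/(d+1)}$, condition \eqref{mult} gives
$$\min\{1/4,\,k/C_1\}\leq h_\mu\leq C_1k\qquad\text{a.e. in }\Omega,$$
for some $C_1=C_1(d,\eta)$. The integral of the left hand side is a positive nondecreasing function of $\gamma$, independent of $\alpha$, and it is at most $\beta$. Hence $\gamma\to0$ as $\beta\to0$, uniformly over the minimizers. Since $f\geq f_0$, for small $\beta$ we get $k/C_1\leq h_\mu\leq C_1k$. Integrating, we see that $\gamma^{1/(d+1)}J$ lies between $\beta/C_1$ and $C_1\beta$. This proves \eqref{profile} with $C=C_1^2$.
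\end{proof}

\end{document}
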